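# A Replay Proof of the Assume-Guarantee Product Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Kazemi et al. (2024) bounds the probability that a network of Markov decision processes satisfies its specification from below by the product of two local game values. We prove this theorem by examining a single run. If some run of the network fails, the adversary in one of the local games can replay its labels, and that game has value zero. The proof needs no independence, no factorization of expectations, and no construction of policies. It gives both the finite-horizon and the infinite-horizon bound, for every policy. It also shows that, under the published definitions, the product is always zero or one. We therefore also treat a variant with blocking automata, in which the product can be fractional. There, replay reduces the infinite horizon to a finite one.

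## 1 Introduction

In assume-guarantee reinforcement learning (RL), each component of a network is trained against an adversary that stands in for its neighbor. Kazemi et al. (2024) justify this by showing that the product of the local game values is a lower bound on the global probability of satisfaction.

Their proof carries the product through the global dynamic program. At each step it factors an expectation by conditional independence, compares each factor with a min–max–min expression, and selects maximizing actions. These actions depend on the remaining horizon. Obtaining one policy for the infinite horizon thus takes a further argument, which their appendix does not give. *Can the whole theorem be read off from the local games alone?*

It can, because of how those games are defined. A controller is paid only when *both* specification automata accept, yet its adversary chooses the input of one of them. Suppose that two traffic intersections must each avoid congestion, and that the second becomes congested on some run. The adversary of the first intersection can report the labels of that run, and the first controller then earns nothing, whatever it does. So either no run fails or one local value is zero. The product bound holds in both cases.

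**Contributions.**

1. We prove the theorem of Kazemi et al. in full, and for arbitrary policies, by replaying one failing run (Theorem 1).
2. We determine the product of the local values exactly (Corollary 2).
3. We extend the bound to automata that reject through missing transitions (Theorem 3). The finite-horizon step of this extension is the known factorization argument, and the infinite-horizon step uses replay.

The proof of Theorem 1 is self-contained and appears in the main text. The extension is proved in the appendix.

## 2 Problem Statement

We use the two-component model of Kazemi et al. Throughout, $i\in\{1,2\}$ denotes a component and $j=3-i$ its neighbor.

### 2.1 Network of Markov Decision Processes

Component $G_i$ has a finite state set $S_i$, a finite action set $A_i$, and a labeling function $L_i:S_i\to\Sigma_i$. Actions always range over those enabled at the current local state. From the joint state $(s_1,s_2)$ and under actions $(a_1,a_2)$, the next states are drawn independently, with
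$$\bar s_i\sim \mathbf P_i(s_i,a_i,s_j,\cdot).$$
Letters that label no state play no role, so we take $\Sigma_i=L_i(S_i)$.

### 2.2 Component Specifications

The specification $\phi_i$ is given by a deterministic finite automaton (DFA) with state set $Q_i$, transition function $\sigma_i:Q_i\times\Sigma_i\to Q_i$, and absorbing accepting set $F_i$. In each step the automaton moves from $q_i$ to
$$\bar q_i=\sigma_i(q_i,L_i(s_i)),$$
and $\phi_i$ holds if it eventually enters $F_i$. We write $L_i^+(q_i)$ for the set of letters on which $q_i$ has a transition. For a DFA as just defined, this is all of $\Sigma_i$. Smaller sets are covered by Remark 1 and Section 3.2.

### 2.3 Problem Definition

A policy pair $\mu=(\mu_1,\mu_2)$ and an initial configuration $x=(s_1,s_2,q_1,q_2)$ determine a probability measure $\mathbb P^\mu_x$ on runs
$$x(t)=(s_1(t),s_2(t),q_1(t),q_2(t)),\qquad t\ge 0.$$
Policies may be randomized and may depend on time and history. The task is to bound $\mathbb P^\mu_x(\phi_1\wedge\phi_2)$ from below by quantities computed on one component at a time.

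## 3 Assume-Guarantee RL by Replay

The global value at horizon $n$ is
$$v_n(x)=\mathbb P^\mu_x\big(q_1(n)\in F_1\text{ and }q_2(n)\in F_2\big). \tag{1}$$
This is the quantity computed by the global dynamic program of Kazemi et al.

Their local values are defined as follows. If $(q_1,q_2)\in F_1\times F_2$, then $v^i_n(s_i,q_1,q_2)=1$ for all $n$. Otherwise $v^i_0(s_i,q_1,q_2)=0$ and
$$
v^i_{n+1}(s_i,q_1,q_2)=\min_{\ell\in L_j^+(q_j)}\ \max_{a_i}\ \min_{s_j\in L_j^{-1}(\ell)}\ \sum_{\bar s_i}v^i_n(\bar s_i,\bar q_1,\bar q_2)\,\mathbf P_i(s_i,a_i,s_j,\bar s_i). \tag{2}
$$
The recursion is monotone, so $0\le v^i_n\le v^i_{n+1}\le1$ and the limits below exist.

**Theorem 1.** *For every policy pair $\mu$, every configuration $x=(s_1,s_2,q_1,q_2)$, and every $n\ge0$,*
$$v_n(x)\ \ge\ v^1_n(s_1,q_1,q_2)\,v^2_n(s_2,q_1,q_2). \tag{3}$$
*Furthermore,*
$$\mathbb P^\mu_x(\phi_1\wedge\phi_2)\ \ge\ \lim_{n\to\infty}v^1_n(s_1,q_1,q_2)\cdot\lim_{n\to\infty}v^2_n(s_2,q_1,q_2). \tag{4}$$

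The theorem of Kazemi et al. is the case in which $\mu$ consists of their maximizing policies with limited communication.

*Proof.* If $v_n(x)=1$, then (3) holds because the local values lie in $[0,1]$. Otherwise some run from $x$ leaves an automaton outside its accepting set at time $n$. By symmetry, assume $q_2(n)\notin F_2$. Since $F_2$ is absorbing, $q_2(t)\notin F_2$ for all $t\le n$.

Let the adversary of $G_1$ replay the labels of this run. We claim that
$$v^1_k\big(\cdot,\cdot,q_2(n-k)\big)\equiv0\qquad\text{for }k=0,\dots,n. \tag{5}$$
For $k=0$ this is the initial condition. To pass from $k$ to $k+1$, put $t=n-k-1$ and choose $\ell=L_2(s_2(t))$ in the outer minimum of (2) at $q_2(t)$. This forces $\bar q_2=q_2(n-k)$, so every summand vanishes. Taking $k=n$ gives $v^1_n(s_1,q_1,q_2)=0$, and (3) follows.

Finally, $\mathbb P^\mu_x(\phi_1\wedge\phi_2)\ge v_n(x)$, and (3) holds for all $n$ with the same $\mu$. Letting $n\to\infty$ gives (4). ∎

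**Remark 1.** The proof asks only that the labels read along a run be available to the adversary. It therefore applies unchanged if $\sigma_j$ is partial, or $L_j^+$ is pruned by a sound abstraction, provided that $L_j(s_j(t))\in L_j^+(q_j(t))$ along the runs from $x$. It also applies when the two components have correlated noise. It extends to continuous state spaces whenever the integral form of (2) is defined.

### 3.1 Zero–One Interpretation

The derivation of (5) used only a word that keeps one automaton outside its accepting set. This determines the product exactly.

**Corollary 2.** *For the DFAs of Section 2.2, the right-hand side of (3) equals $1$ if, for both $i$, every word in $\Sigma_i^n$ leads from $q_i$ into $F_i$. Otherwise it equals $0$.*

*Proof.* If some word of length $n$ leads from $q_j$ to a state outside $F_j$, replaying it as in (5) gives $v^i_n(s_i,q_1,q_2)=0$. If neither automaton has such a word, every branch of the recursion (2) reaches $F_1\times F_2$ within $n$ steps. Both local values are then $1$. ∎

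Under the published definitions, the product thus does not depend on the transition probabilities at all.

### 3.2 The Case of Blocking Automata

The notation $L_j^+(q_j)$ suggests a variant in which transitions that violate the specification are deleted. The adversary can no longer take them, although the real neighbor may still try to. The global recursion of Kazemi et al. assigns no value to such a step, so a convention is needed.

Let $\sigma_i$ be partial, with every $L_i^+(q_i)$ nonempty and no transition missing from $F_i$. A missing transition *rejects*: the run fails, and any value with an undefined automaton argument is $0$. Definitions (1) and (2) are otherwise unchanged.

The choice of policy now matters. Let $\alpha^i_k(s_i,q_1,q_2,\ell)$ be any action attaining the maximum, for the label $\ell$, in the formula for $v^i_{k+1}$. Choose it arbitrarily where that formula does not apply. The *$n$-step countdown policy* uses $\alpha^i_{n-1},\dots,\alpha^i_0$ at times $0,\dots,n-1$, with $\ell$ the neighbor's current label, and acts arbitrarily afterwards. Kazemi et al. assume that this label is observed, and the policies in their appendix also take it as an argument.

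**Theorem 3.** *For blocking automata, the following hold at every configuration.*

*(a) The $n$-step countdown policies satisfy (3).*

*(b) Let $N=\max(|Q_1|,|Q_2|)$. Then $\lim_n v^1_n\cdot\lim_n v^2_n=v^1_N\,v^2_N$. Hence the $N$-step countdown policies satisfy (4).*

### 3.3 Putting the Cases Together

If the adversary may use every label that the neighbor can produce, as in the published model, replay proves the entire theorem. If some of those labels are forbidden, the finite-horizon bound uses the factorization of Lavaei et al. (2022) and Kazemi et al., and we claim no simplification of that step. Replay then supplies the passage to the infinite horizon.

## 4 Case Studies

Two small examples separate the cases. In both, each state is its own label. Let $\mathcal B$ be the automaton that starts at $0$, counts $0\to1\to2\to3$ on every label other than $\mathsf{lose}$, and accepts at the absorbing state $3$. In its *complete* version, reading $\mathsf{lose}$ before acceptance leads to a rejecting sink. In its *blocking* version, that transition is missing.

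### 4.1 Two Coins

Each $G_i$ moves from $\mathsf{start}$ to $\mathsf{win}$ with probability $p_i$ and to $\mathsf{lose}$ otherwise, and then stays there. Both specifications are $\mathcal B$, so the network succeeds with probability $p_1p_2$.

With the complete version, each adversary plays $\mathsf{lose}$ and both local values are $0$. With the blocking version, $v^i_3=p_i$, so Theorem 3 is tight.

### 4.2 Guessing a Bit

Component $G_2$ moves from $*$ to a fair bit and stays there. Its automaton has a single state, which is accepting. Component $G_1$ moves from $\mathsf{start}$ to $\mathsf{guess}$, where it chooses $a\in\{0,1\}$. It then moves permanently to $\mathsf{lose}$ if $s_2=1-a$, and to $\mathsf{win}$ otherwise. Its automaton is the blocking version of $\mathcal B$.

Here $v^1_3=1$, because (2) reveals the label before the action is chosen. Also $v^2_3=1$, because the adversary cannot play $\mathsf{lose}$. Yet a policy for $G_1$ that sees only the time and $(s_1,q_1,q_2)$ succeeds with probability $1/2$. Access to the label is therefore necessary in Theorem 3, although Theorem 1 does not require it.

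## 5 Related Work

Resolving circular assumptions by induction over time is classical; see McMillan (1998). For stochastic networks, Lavaei et al. (2022, Theorem 3.3) derive a finite-horizon product bound by factoring the Bellman operator. Each of their local games pays for its own specification only, so Corollary 2 does not apply to their bound.

The closest work is that of Kazemi et al. (2024), to whom the recursion (2) and the bounds (3)–(4) for maximizing policies are due. We know of no other proof of their theorem. Their subsequent results, on infima over accepting runs and on policies without communication, involve different local quantities and are not addressed here. Their experiments report Monte Carlo estimates, which Corollary 2 does not affect.

Later work develops assume-guarantee rules for safety shields, with ordered assumptions (Brorholt, Larsen, and Schilling 2024) or circular ones (Adalat, Hamel-De le Court, and Belardinelli 2026). Klukas and Neary (2026) give contracts for the subtasks of heterogeneous teams.

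Our tools are standard. Projecting a violating global run to a local one is common in compositional verification; one instance is Lemma 2 of Brorholt, Larsen, and Schilling. Theorem 3(b) uses the pumping argument of Rabin and Scott (1959). Our contribution is the observation that replay alone proves the product bound.

## 6 Conclusion

The product bound of Kazemi et al. follows from one fact: a failing run of the network makes one local value zero. This proves the bound for all horizons and all policies at once, and it shows that the bound as defined takes only the values zero and one. Blocking automata allow fractional bounds, and their infinite-horizon product is already attained at horizon $\max(|Q_1|,|Q_2|)$.

## References

Adalat, O.; Hamel-De le Court, E.; and Belardinelli, F. 2026. Contract-Based Compositional Shielding for Safe Multi-Agent Reinforcement Learning. arXiv:2606.14130.

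Brorholt, A. H.; Larsen, K. G.; and Schilling, C. 2024. Compositional Shielding and Reinforcement Learning for Multi-Agent Systems. arXiv:2410.10460.

Kazemi, M.; Perez, M.; Somenzi, F.; Soudjani, S.; Trivedi, A.; and Velasquez, A. 2024. Assume-Guarantee Reinforcement Learning. In *AAAI*. arXiv:2312.09938.

Klukas, D.; and Neary, C. 2026. Assume/Guarantee Contracts for the Compositional Multi-Agent Reinforcement Learning of Heterogeneous Teams. arXiv:2611.19078.

Lavaei, A.; Perez, M.; Kazemi, M.; Somenzi, F.; Soudjani, S.; Trivedi, A.; and Zamani, M. 2022. Compositional Reinforcement Learning for Discrete-Time Stochastic Control Systems. arXiv:2208.03485.

McMillan, K. L. 1998. Verification of an Implementation of Tomasulo's Algorithm by Compositional Model Checking. In *CAV*, LNCS 1427.

Rabin, M. O.; and Scott, D. 1959. Finite Automata and Their Decision Problems. *IBM Journal of Research and Development* 3(2): 114–125.

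## Appendix: Proof of Theorem 3

Write $W_k(x)=v^1_k(s_1,q_1,q_2)\,v^2_k(s_2,q_1,q_2)$, and set $W_k=0$ once a run has been rejected.

**(a)** We show that, under the actions prescribed by $\alpha^1_k$ and $\alpha^2_k$,
$$W_{k+1}(x)\le \mathbb E\,[\,W_k(\bar x)\mid x\,]. \tag{6}$$
After rejection both sides are $0$, and if both automata accept, both sides are $1$. If some $\bar q_i$ is undefined, every summand in the formula for $v^i_{k+1}$ is $0$, so the left-hand side is $0$.

In the remaining case, the neighbor's actual label and state are candidates in the two minima of (2), and the action played attains the maximum for that label. Hence
$$v^i_{k+1}(s_i,q_1,q_2)\le\mathbb E\,[\,v^i_k(\bar s_i,\bar q_1,\bar q_2)\mid x\,],\qquad i=1,2.$$
Given $x$, the actions and the pair $(\bar q_1,\bar q_2)$ are fixed, and $\bar s_1,\bar s_2$ are independent. Multiplying the two inequalities gives (6).

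Applying (6) for $k=n-1,\dots,0$ along the countdown yields
$$W_n(x)\le\mathbb E\,[W_0(x(n))]=v_n(x).$$

**(b)** If the product of the limits is $0$, then $W_N(x)=0$ by monotonicity. Assume that both limits are positive.

Suppose that, for some $j$, a word of length $N$ can be read from $q_j$ without rejection and without entering $F_j$. Its path repeats a state, so such words exist in every length. The replay argument (5) applies to them, since summands with $\bar q_i$ undefined also vanish. It gives $v^i_n(s_i,q_1,q_2)=0$ for all $n$, a contradiction.

Thus each automaton, started at its state in $x$, accepts or rejects within $N$ letters. For $n\ge N$, unroll (2) from $(s_i,q_1,q_2)$. Within $N$ steps, every branch meets either a missing transition or $F_1\times F_2$. The values there are $0$ and $1$ respectively, whatever horizon remains. Therefore $v^i_n(s_i,q_1,q_2)=v^i_N(s_i,q_1,q_2)$ for all $n\ge N$ and both $i$.

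In either case the product of the limits equals $W_N(x)$. By (a), the $N$-step countdown policies satisfy
$$\mathbb P^\mu_x(\phi_1\wedge\phi_2)\ge v_N(x)\ge W_N(x),$$
which is (4). ∎
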